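# Online Conformal Prediction for Panel Data under an Unknown Feedback Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study long-run coverage in the partially observed panel of Tu and Giesecke (2026). Their procedure, W-TQA, has expected coverage error $O(1/T)$ when target feedback is missing completely at random. We keep this rate when the reveal probability is an unknown function of the observed data, and we use no model for the outcomes. Our procedure, W-TQA$^\pm$, runs two oppositely biased forecasters of the reveal probability, and its coverage error is linear in their regret. For $K$ candidate mechanisms bounded below by $\pi$ and a feasibility margin $\zeta$, the expected error is $O((\log K+1/\zeta)/(\pi T))$, where the usual plug-in analysis gives order $\sqrt{\log K/T}$. We prove that the dependence on $K$, $\zeta$ and $\pi$ is optimal. For classes of mechanisms that contain the constants, we show that uniform long-run coverage is attainable exactly when the class is online learnable. We also bound the realized miscoverage over all rounds, and we weaken round-by-round feasibility to a necessary and sufficient condition.

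## 1 Introduction

When a target unit reports its outcomes intermittently, the gaps are seldom arbitrary. An illiquid asset trades when related assets move, and sensors fail in bursts. The revealed rounds then differ from the hidden ones, and a prediction set calibrated on the former can fail on the latter.

Tu and Giesecke (2026) introduced a panel model in which peer outcomes arrive before each target outcome. Their procedure, Weighted Temporal Quantile Adjustment (W-TQA), takes a weighted quantile of the peer scores at an adaptive level, capped at the largest peer score. Their main result, Theorem 5.9, has two assumptions: every target outcome is revealed with the same conditional probability $\pi$ (MCAR), and at every round the target exceeds the cap with conditional probability at most $\alpha-\zeta$ (feasibility). For step size $\gamma$, it places the average miscoverage probability within $O((1/\gamma+1/\zeta)/(\pi T))$ of $\alpha$.

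We propose W-TQA$^\pm$, which changes only the level update. A *pessimistic* forecaster of the reveal probability is trained so that its inverse weights overcount misses. An *optimistic* one is trained so that they undercount. The order of the two forecasts determines a value imputed for the miss indicator. This imputation makes the pessimist's estimate the smaller of the two at every round, so both must stay close to the estimate that uses the true probabilities.

There are three difficulties. Errors in estimated inverse weights ordinarily enter the bias at first order. The usual remedy, an outcome model, is unavailable for an arbitrary panel. Finally, the capped set can miss, so the level may drift downward without bound.

Our contributions are as follows.

**Method.** We reduce coverage on all rounds to online prediction of the reveal probability. Any forecaster can be used, and constant forecasts give back W-TQA.

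**Theory.** Our main result, Theorem 5.3, holds for every law of the panel and the feedback. It bounds both expected and realized miscoverage. An unknown mechanism costs twice the forecasters' regret divided by $\pi T$, which is $3\log K/(\pi T)$ for $K$ candidates.

**Limits.** We prove a matching lower bound for finite classes, characterize the classes for which coverage is attainable, and find the minimax rate of realized coverage for Hölder mechanisms.

## 2 Related Work

**Online conformal prediction with incomplete feedback.** The level update goes back to Gibbs and Candès (2021). Zhao et al. (2025) and Wang et al. (2025) weight it by known reveal probabilities. The closest work besides Tu and Giesecke is Qiao et al. (2026). They obtain the minimax expected coverage rate with known probabilities, and give a doubly robust update whose nuisance bias is a product of propensity and outcome-model errors. When the outcome model is inconsistent, such a product is first order in the propensity error. A cumulative squared error of order $\log K$ then yields $\sqrt{\log K/T}$ by Cauchy–Schwarz.

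One could instead calibrate against every candidate weighting, combining online multivalid prediction (Gupta et al., 2022) with universal adaptability (Kim et al., 2022). Those online guarantees are also of square-root order. Gui et al. (2026) study what long-run constraints cost in per-round accuracy, a question we do not address.

**Estimation with missing outcomes.** Our loss estimate has the augmented form of Robins et al. (1994). For i.i.d. data, it is known that the product remainder can be improved by further adjusting the nuisance estimates (van der Laan et al., 2024; Bonvini et al., 2024). Our lower bounds use the idea of Robins and Ritov (1997) that a mixture of ignorable mechanisms can hide a selection bias.

**Online learning.** Tilting a likelihood toward a target functional appears in Feel-Good Thompson sampling (Zhang, 2022). Choosing a forecast to force the sign of an increment is the idea of defensive forecasting (Vovk et al., 2005). We combine these with the forecasters of Vovk (1998) and Rakhlin and Sridharan (2014).

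## 3 Problem Formulation

We use the model of Tu and Giesecke. Units $1,\dots,N$ are peers and unit $N+1$ is the target. Unit $i$ has data $(X_{i,t},Y_{i,t})\in\mathbb R^d\times\mathbb R$ at round $t$, and score $\hat s_{i,t}=\hat s(X_{i,t},Y_{i,t})$ for a fixed measurable function $\hat s$.

**Observations.** The indicator $R_t$ records whether $Y_{N+1,t}$ is revealed after the round-$t$ prediction. Before issuing a set $C_t$, the procedure has seen all covariates and peer responses through round $t$, together with $(R_s,R_sY_{N+1,s})_{s<t}$. These generate $\mathcal F_t$.

**Filtration.** Put
$$
\mathcal F_t^+=\mathcal F_t\vee\sigma(R_t,R_tY_{N+1,t}),\qquad
\mathcal H_t=\mathcal F_t\vee\sigma(Y_{N+1,s}:s\le t),\qquad
\mathcal G_t=\mathcal H_t\vee\sigma(R_t),
$$
with $\mathcal G_0$ trivial. Let $b_t=\max_{k\le N}\hat s_{k,t}$ be the *cap*, and define
$$
\ell_t=\mathbf 1\{Y_{N+1,t}\notin C_t\},\qquad V_t=\mathbf 1\{\hat s_{N+1,t}>b_t\},
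$$
$$
p_t=\mathbb P(R_t=1\mid\mathcal H_t),\qquad \varphi_t=\mathbb P(V_t=1\mid\mathcal G_{t-1}).
$$
Feedback is MCAR if $p_t$ is constant, and *missing at random* if $p_t$ is $\mathcal F_t$-measurable. The panel is *$\zeta$-feasible* if $\varphi_t\le\alpha-\zeta$ for all $t$.

**Coverage goal.** For $\alpha\in(0,1)$, we control the realized error
$$
\mathrm{Err}_T=\frac1T\sum_{t=1}^T\ell_t-\alpha
$$
and its expectation. The sum includes the unrevealed rounds.

A procedure is *peer-bounded* if $C_t\subseteq\{y:\hat s(X_{N+1,t},y)\le b_t\}$ for all $t$. W-TQA is peer-bounded. Lower bounds need a restriction of this kind, because randomizing between $\mathbb R$ and $\varnothing$ gives exact coverage.

## 4 The W-TQA$^\pm$ Algorithm

The inputs are a step size $\gamma>0$, a clipping level $\pi\in(0,1]$ and two forecasters. The level starts at $\alpha_1=\alpha$.

**Weighted calibration.** Let $w_{k,t}$ be the similarity weights of W-TQA, or any $\mathcal F_t$-measurable nonnegative weights with $\sum_{k\le N}w_{k,t}\le1$. Issue $C_t=\{y:\hat s(X_{N+1,t},y)\le\hat q_t\}$, where
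$$
\hat q_t=\min\Big\{b_t,\ \inf\big\{q\in\mathbb R:\textstyle\sum_{k\le N}w_{k,t}\mathbf 1\{\hat s_{k,t}\le q\}\ge1-\alpha_t\big\}\Big\}
$$
and $\inf\varnothing=+\infty$. This is the threshold of W-TQA. We use only two of its properties:
$$
\alpha_t<0\ \Rightarrow\ \ell_t=V_t,\qquad\qquad \alpha_t\ge1\ \Rightarrow\ \ell_t=1. \tag{1}
$$

**Imputation.** The forecasters output $\mathcal F_t$-measurable values $\hat p_t^+,\hat p_t^-\in[\pi,1]$, whose average is $\hat p_t$. Set
$$
m_t=\begin{cases}\alpha,&\hat p_t^+=\hat p_t^-,\\ 0,&\hat p_t^+>\hat p_t^-\text{ and }\alpha_t<1,\\ 1,&\text{otherwise,}\end{cases}
\qquad\qquad e_t=\ell_t-m_t .
$$
If $\hat p_t^+<\hat p_t^-$, then $e_t\le0$. If $\hat p_t^+>\hat p_t^-$, then $e_t\ge0$, using (1) when $\alpha_t\ge1$. Hence, whatever the outcome,
$$
\frac{e_t}{\hat p_t^+}\le\frac{e_t}{\hat p_t}\le\frac{e_t}{\hat p_t^-}. \tag{2}
$$

**Level update.** Once $R_t$ is known, set
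$$
\hat\ell_t=m_t+\frac{R_te_t}{\hat p_t},\qquad\alpha_{t+1}=\alpha_t+\gamma\pi(\alpha-\hat\ell_t). \tag{3}
$$

**Forecaster update.** For $\sigma\in\{+1,-1\}$, forecaster $\sigma$ receives the label
$$
Z_t^\sigma=R_t\Big(1-\frac{\sigma\pi e_t}{2\hat p_t^\sigma}\Big)\in[0,3/2].
$$
It is evaluated by the Poisson loss $L(q,z)=q-z\log q$. The pessimist, $\sigma=+1$, counts a revealed miss as at most one reveal, which tends to raise its inverse weight on similar rounds.

Both updates need $e_t$ only when $R_t=1$. The level $\alpha_t$ is $\mathcal F_{t-1}^+$-measurable, which is the only property of the level used in the past-conditional bounds of Tu and Giesecke (their Theorems 5.1 and 5.4). With their weights, those bounds continue to hold.

## 5 Theoretical Guarantees

We give the general guarantee, then rates for particular classes, then lower bounds. The proofs are in Appendix A.

### 5.1 Long-run average coverage

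The original update, $\alpha_{t+1}=\alpha_t+\gamma R_t(\alpha-\ell_t)$, can fail outside MCAR.

**Proposition 5.1.** *For every $\pi<1$ there is an i.i.d., $\alpha/2$-feasible panel, with feedback missing at random and $p_t\ge\pi$, on which W-TQA has $\liminf_T\mathbb E\,\mathrm{Err}_T>0$ for every $\gamma$.*

Our bound involves three quantities. With $\bar p_t=\max\{p_t,\pi\}$, define the *regret*, the *positivity shortfall* and the *feasibility deficit* by
$$
\mathrm{Reg}_T=\max_{\sigma=\pm1}\ \max_{0\le t\le T}\ \sum_{s\le t}\big[L(\hat p_s^\sigma,Z_s^\sigma)-L(\bar p_s,Z_s^\sigma)\big],
$$
$$
S_T=\sum_{t\le T}\Big(1-\frac{p_t}{\pi}\Big)_+,\qquad
D_T(\zeta)=\max_{0\le s\le T}\sum_{t=s+1}^T(\varphi_t-\alpha+\zeta).
$$
The shortfall vanishes if $p_t\ge\pi$, and the deficit vanishes on $\zeta$-feasible panels.

The central step compares the learned weights with the true ones.

**Lemma 5.2.** *There are random variables $E_+,E_-\ge0$ with $\mathbb P(E_\pm>x)\le e^{-x}$ such that, for all $t\le T$,*
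$$
-\frac{2\mathrm{Reg}_T+4E_+}{\pi}\le\sum_{s\le t}R_se_s\Big(\frac1{\hat p_s}-\frac1{\bar p_s}\Big)\le\frac{2\mathrm{Reg}_T+4E_-}{\pi}.
$$

Together with a stability argument for the level, this gives our main result.

**Theorem 5.3.** *Run W-TQA$^\pm$ with any forecasters, under any law of the panel and the feedback. For every $T\ge1$ and $\zeta\in(0,1/2]$,*
$$
\begin{aligned}
\mathbb E\,\mathrm{Err}_T&\le\frac{\alpha/\gamma+5+2/\zeta+2\,\mathbb E\,\mathrm{Reg}_T}{\pi T}+\frac{\mathbb E[S_T+D_T(\zeta)]}{T},\\
\mathbb E\,\mathrm{Err}_T&\ge-\frac{(1-\alpha)/\gamma+5+2\,\mathbb E\,\mathrm{Reg}_T}{\pi T}-\frac{\mathbb E S_T}{T}.
\end{aligned}\tag{4}
$$
*For $\delta\in(0,1)$ and $\Lambda=\log(8/\delta)$, with probability at least $1-\delta$,*
$$
|\mathrm{Err}_T|\le\sqrt{\frac{2\Lambda}{\pi T}}+\frac{1/\gamma+5\Lambda/\zeta+2\,\mathrm{Reg}_T}{\pi T}+\frac{S_T+D_T(\zeta)}{T}.\tag{5}
$$

If both forecasts always equal $\pi$, then $\pi$ cancels from (3) and the procedure is W-TQA. Under MCAR with probability $\pi$ and $\zeta$-feasibility, the regret, shortfall and deficit all vanish. Thus (4) contains the all-round bound of Tu and Giesecke, with larger absolute constants. Their high-probability bound concerns revealed rounds, whereas (5) concerns all rounds.

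The algorithm does not use $\zeta$, so $\zeta$ can be optimized in the bound. For example, if only $\varphi_t\le\alpha$ holds, then $D_T(\zeta)\le\zeta T$ and feasibility costs $O((\pi T)^{-1/2})$. The next result gives the exact condition, and shows that enlarging the cap removes it.

**Corollary 5.4.**

*(a) Suppose $\mathrm{Reg}_T+S_T=o(T)$ a.s. If $D_T(0)=o(T)$ a.s., then $\mathrm{Err}_T\to0$ a.s. Conversely, if any peer-bounded procedure has $\mathrm{Err}_T\to0$ a.s., then $D_T(0)=o(T)$ a.s.*

*(b) Replace the cap, in both $\hat q_t$ and $V_t$, by the finite value $\max\{\max_{k\le N}\hat s_{k,t},2^{J_t}\}$, where $J_t=\sum_{s<t}R_sV_s$. Then Theorem 5.3 still holds, and on every panel*
$$
\mathbb E D_T(\alpha/2)\le\frac{1+\mathbb E\log_2\max\{1,\hat s_{N+1,1},\dots,\hat s_{N+1,T}\}}{\pi}+\mathbb ES_T .
$$

### 5.2 Rates for classes of reveal mechanisms

A *candidate mechanism* is a sequence of $\mathcal F_t$-measurable values $f_t^\theta\in[\pi,1]$. It may depend on current peer outcomes, past reveals and the issued set. Given a jointly measurable family with prior $\nu$, the *aggregating forecaster* is
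$$
\hat p_t^\sigma=-\tfrac32\log\int e^{-2f_t^\theta/3}\,\nu_t^\sigma(d\theta),\qquad
\nu_t^\sigma(d\theta)\propto\exp\Big(-\tfrac23\sum_{s<t}L(f_s^\theta,Z_s^\sigma)\Big)\nu(d\theta). \tag{6}
$$

We also consider mechanisms $p_t=f(x_t)$, where $x_t\in\mathcal X$ is an $\mathcal F_t$-measurable context and $f$ lies in a class $\mathcal P\subseteq[\pi,1]^{\mathcal X}$. The *sequential fat-shattering dimension* $\mathrm{fat}_\varepsilon(\mathcal P)$ is the supremum of the depths $n$ of binary trees with node labels $(x_v,s_v)\in\mathcal X\times\mathbb R$ that have the following property. For each path $\theta\in\{\pm1\}^n$, some $f\in\mathcal P$ satisfies
$$
\theta_t\big(f(x_{\theta_{<t}})-s_{\theta_{<t}}\big)\ge\varepsilon/2\quad\text{for all }t\le n.
$$
Finiteness at every scale is equivalent to online learnability (Rakhlin et al., 2015). Let $\mathcal P_\beta$ be the class of functions $[0,1]^d\to[\pi,1]$ with $\beta$-Hölder norm at most $2$.

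**Proposition 5.5.**

*(a) For the forecaster (6) and every parameter set $A$ with $\nu(A)>0$,*
$$
\mathrm{Reg}_T\le\frac32\log\frac1{\nu(A)}+\frac52\sup_{\theta\in A}\sum_{t\le T}\Big|\log\frac{f_t^\theta}{\bar p_t}\Big| .
$$

*(b) Suppose $p_t=f(x_t)$ for an unknown $f\in\mathcal P$. If $\mathcal X$ is countable and every $\mathrm{fat}_\varepsilon(\mathcal P)$ is finite, some forecaster has $\mathrm{Reg}_T$ bounded by a deterministic $o(T)$ sequence. For $\mathcal P_\beta$, the regret can be made $O(T^{d/(2\beta+d)})$ if $\beta>d/2$, and $O(T^{1-\beta/d})$ if $\beta<d/2$.*

**Corollary 5.6.** *Suppose the true mechanism is one of $K$ candidates and the panel is $\zeta$-feasible with $\zeta\in(0,1/2]$. With the uniform prior in (6), for every $T$,*
$$
\Big|\frac1T\sum_{t=1}^T\mathbb P(Y_{N+1,t}\notin C_t)-\alpha\Big|\le\frac{1/\gamma+5+2/\zeta+3\log K}{\pi T}. \tag{7}
$$

This follows by taking $A$ to be the true candidate. In the realized bound (5), the square-root term does not depend on $K$.

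Part (a) also covers parametric families. Suppose the true mechanism belongs to a family in which $\log f_t^\theta$ is $G$-Lipschitz in $\theta\in[0,1]^k$ for the sup norm. A uniform prior and a ball of radius $1/(1+GT)$ replace $3\log K$ in (7) by $3k\log(1+GT)+5$. If instead $p_t\ge\pi$ depends on the hidden outcome but stays within a factor $e^{\Gamma}$ of one of $K$ candidates, then (7) holds with an added $5\Gamma/\pi$.

### 5.3 Lower bounds

Take the absolute residual score $|y-\hat f(x)|$ and the context $x_t=X_{N+1,t}$. Let $\mathfrak M(\mathcal P,\zeta)$ be the set of $\zeta$-feasible laws with $p_t=f(x_t)$ for some $f\in\mathcal P$. For a given procedure, possibly randomized, put
$$
B_T=T\sup_{\mathfrak M(\mathcal P,\zeta)}|\mathbb E\,\mathrm{Err}_T| .
$$

**Theorem 5.7.** *Let $K\ge2$, $\pi\le1/2$ and $0<\zeta\le\alpha/2$. There is a class $\mathcal P$ of at most $K$ functions for which every peer-bounded procedure satisfies*
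$$
\sup_TB_T\ge c_\alpha\,\frac{\log K+1/\zeta}{\pi},
$$
*where $c_\alpha>0$ depends only on $\alpha$.*

For fixed $\alpha$ and $\gamma$, the coefficient of $1/T$ in (7) is therefore optimal up to a constant factor. The next result determines how far the MCAR model can be enlarged.

**Theorem 5.8.** *Let $\mathcal X\subset\mathbb R^d$ be countable, let $\mathcal P$ contain all constants in $[\pi,1]$, and let $0<\zeta\le\alpha/2$. Some peer-bounded procedure has $B_T=o(T)$ if and only if $\mathrm{fat}_\varepsilon(\mathcal P)<\infty$ for all $\varepsilon>0$. In that case W-TQA$^\pm$ does. If $\mathrm{fat}_{4\varepsilon}(\mathcal P)=\infty$, every peer-bounded procedure has $B_T\ge\alpha(1-\alpha)\varepsilon T/48$ for all $T$.*

**Theorem 5.9.** *Fix $\pi<1$, $0<\zeta\le\alpha/2$ and $\beta\ne d/2$. Over peer-bounded procedures,*
$$
\inf\ \sup_{\mathfrak M(\mathcal P_\beta,\zeta)}\mathbb E|\mathrm{Err}_T|\asymp T^{-\min\{1/2,\ \beta/d\}},
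$$
*and W-TQA$^\pm$ attains this rate. For $\beta<d/2$, it is also the minimax rate of $|\mathbb E\,\mathrm{Err}_T|$.*

For $\beta>d/2$ we obtain $|\mathbb E\,\mathrm{Err}_T|=O(T^{-2\beta/(2\beta+d)})$. We have not shown that this rate, or the logarithm in the parametric bound, is necessary.

## Appendix A. Proofs

**Probability conventions.** We have $\mathcal G_{t-1}\subseteq\mathcal H_t\subseteq\mathcal G_t$, and $e_t,V_t,p_t,\hat p_t^\pm$ are $\mathcal H_t$-measurable.

Tu and Giesecke omit earlier hidden responses from the conditioning in $p_t$ and $\varphi_t$. If their $p_t$ is $\mathcal F_t$-measurable, then (4) also holds with their definitions. To see this, redraw each hidden response from its law given $\mathcal F_t$ and $R_t=0$, using fresh independent noise. This preserves the observations and, for each $t$, the conditional law of $(R_t,Y_{N+1,t})$ given $\mathcal F_t$. The earlier hidden responses are now functions of the observed past and independent noise, so the two definitions agree.

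**Binary panels.** In every counterexample, all peer scores equal $1$ and $Y_{N+1,t}=\hat f(x_t)+2V_t$. Put $c_t=\mathbf 1\{\hat f(x_t)\in C_t\}$. For a peer-bounded procedure,
$$
1-\ell_t=c_t(1-V_t). \tag{8}
$$
A procedure's random seed is independent of the panel. A law specified up to round $T$ is continued with a fixed context and $V_t=0$.

### A.1 Long-run average coverage

#### A.1.1 Proof of Proposition 5.1

Let $x_t$ be uniform on $\{0,1\}$. Given $x_t$, draw $V_t\sim\mathrm{Ber}(\alpha x_t)$ and $R_t\sim\mathrm{Ber}(\pi^{x_t})$ independently. For W-TQA, $c_t=\mathbf 1\{\alpha_t<1\}$ is independent of round $t$, so
$$
2\,\mathbb E[R_t(\ell_t-\alpha)]=(1-\alpha)(1+\pi)-(1+\pi-\pi\alpha)\,\mathbb Ec_t .
$$
By (1), the level never exceeds $1+\gamma$. Telescoping gives $\sum_{t\le T}R_t(\ell_t-\alpha)\ge-(1+\gamma)/\gamma$. The coverage probability is $(1-\alpha/2)\mathbb Ec_t$, so the limit superior of its time average is at most
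$$
(1-\alpha)\,\frac{1+\pi-\alpha(1+\pi)/2}{1+\pi-\alpha\pi}<1-\alpha.\qquad\blacksquare
$$

#### A.1.2 Proof of Lemma 5.2

Let $\psi(u)=u-1-\log u\ge0$. We first show that
$$
\tfrac12\min\{1,1/u\}\,\psi(u)\le2\log\frac{1+u}{2\sqrt u}\qquad(u>0). \tag{9}
$$
Write $v=|\log u|$. Both sides vanish at $v=0$. The right side is $2\log\cosh(v/2)$, with derivative $\tanh(v/2)\ge(1-e^{-v})/2$. The derivative of the left side is $(1-e^{-v})/2$ when $u<1$. It is $ve^{-v}/2\le(1-e^{-v})/2$ when $u>1$. This proves (9).

Fix $\sigma$ and $t$, and abbreviate $q=\hat p_t^\sigma$, $f=\bar p_t$, $u=q/f$ and $a=\sigma\pi e_t/(2q)$. Define
$$
U_t^\sigma=\frac{\sigma\pi}{2}R_te_t\Big(\frac1f-\frac1q\Big)-\big[L(q,Z_t^\sigma)-L(f,Z_t^\sigma)\big].
$$
The first term is $R_ta(u-1)$, and the bracket is $q-f-R_t(1-a)\log u$. Therefore
$$
U_t^\sigma=f-q+R_t\big(\log u+a\psi(u)\big).
$$
Since $q,f\ge\pi$ and $|e_t|\le1$, we have $|a|\le\frac12\min\{1,1/u\}$. By (9), $\exp\{(\log u+a\psi(u))/2\}\le(1+u)/2$. It follows that
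$$
\mathbb E\big[e^{U_t^\sigma/2}\mid\mathcal H_t\big]\le e^{-f(u-1)/2}\Big(1+\frac{p_t(u-1)}2\Big)\le e^{(p_t-f)(u-1)/2}\le1 .
$$
The last step holds because either $p_t=f$, or $p_t<f=\pi\le q$.

Thus $\exp(\frac12\sum_{s\le t}U_s^\sigma)$ is a nonnegative $(\mathcal G_t)$-supermartingale starting at $1$. By Ville's inequality, $E_\sigma=\sup_{t\ge0}\frac12\sum_{s\le t}U_s^\sigma$ has the stated tail. For $t\le T$, the definition of $U_s^\sigma$ gives
$$
\sigma\sum_{s\le t}R_se_s\Big(\frac1{\bar p_s}-\frac1{\hat p_s^\sigma}\Big)\le\frac{2\mathrm{Reg}_T+4E_\sigma}{\pi}.
$$
By (2), for either sign, replacing $\hat p_s^\sigma$ by $\hat p_s$ does not increase the left side. $\blacksquare$

#### A.1.3 Stability of the level

As in Tu and Giesecke, we control negative excursions of the level by a reflected process. Ours has dependent increments. Put
$$
\xi_t=\frac{(R_t-p_t)e_t}{\bar p_t},\qquad\eta_t=V_t-\varphi_t+\xi_t-\zeta,\qquad\Xi_t=\max_{0\le s\le t}\sum_{r=s+1}^t\eta_r .
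$$
Since $p_t(1-p_t)\le\bar p_t-\bar p_t^2/2$,
$$
\mathbb E[\xi_t\mid\mathcal H_t]=0,\qquad\mathbb E[\xi_t^2\mid\mathcal H_t]\le\frac1\pi-\frac12,\qquad|\xi_t|\le\frac1\pi. \tag{10}
$$

**Lemma A.1.** *Let $\lambda=2\pi\zeta/3$. For all $T$, $\ \mathbb E\,\Xi_T\le2/(\pi\zeta)$ and $\mathbb Ee^{\lambda\Xi_T}\le4$.*

*Proof.* Given $\mathcal G_{t-1}$, the variable $\eta_t$ has mean $-\zeta$. Its second moment is at most $\frac14+(\frac1\pi-\frac12)+\zeta^2\le\frac1\pi$. Also $\lambda\eta_t\le2\lambda/\pi\le1$. The inequality $e^x\le1+x+\frac34x^2$, valid for $x\le1$, gives
$$
\mathbb E[e^{\lambda\eta_t}\mid\mathcal G_{t-1}]\le1-\lambda\zeta/2 .
$$
Let $g(x)=e^x-1-x$, so that $g(x_+)\le g(x)$. We have $\Xi_t=(\Xi_{t-1}+\eta_t)_+$. With $x=\lambda\Xi_{t-1}\ge0$,
$$
\mathbb E[g(\lambda\Xi_t)\mid\mathcal G_{t-1}]\le g(x)-\tfrac{\lambda\zeta}2e^x+\lambda\zeta\le\big(1-\tfrac{\lambda\zeta}2\big)g(x)+\tfrac{\lambda\zeta}2,
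$$
where we used $e^x\ge1+g(x)$. By induction, $\mathbb Eg(\lambda\Xi_T)\le1$. Since $g(4/3)>1$, Jensen's inequality gives $\lambda\,\mathbb E\,\Xi_T\le4/3$. Finally, $\mathbb Ee^{\lambda\Xi_T}\le2+4/3$. $\blacksquare$

#### A.1.4 Proof of Theorem 5.3

Checking the three values of $m_t$ shows that $\pi|\hat\ell_t-\alpha|\le1$, so $|\alpha_{t+1}-\alpha_t|\le\gamma$. If $\alpha_t\ge1$, then $\ell_t=1$ and $m_t\ge\alpha$, so the level does not increase. Hence $\alpha_t\le1+\gamma$ for all $t$.

Decompose
$$
\hat\ell_t-\ell_t=\xi_t+o_t+\rho_t,\qquad o_t=\Big(\frac{p_t}{\bar p_t}-1\Big)e_t,\qquad\rho_t=R_te_t\Big(\frac1{\hat p_t}-\frac1{\bar p_t}\Big).
$$
Here $\sum_{t\le T}|o_t|\le S_T$, and Lemma 5.2 bounds every partial sum of $\rho_t$. Let $M_T=\sum_{t\le T}\xi_t$.

*Lower side.* Telescoping (3) gives
$$
T\,\mathrm{Err}_T+M_T=\frac{\alpha-\alpha_{T+1}}{\pi\gamma}-\sum_{t\le T}(o_t+\rho_t)\ge-\frac{(1-\alpha)/\gamma+1+2\mathrm{Reg}_T+4E_-}{\pi}-S_T . \tag{11}
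$$

*Upper side.* Let $\tau=\max\{t\le T:\alpha_t\ge0\}$, which exists because $\alpha_1=\alpha$. Then $\alpha_{\tau+1}\ge-\gamma$, and (1) gives $\ell_t=V_t$ for $\tau<t\le T$. Pathwise,
$$
\begin{aligned}
T\,\mathrm{Err}_T+M_T&=\frac{\alpha-\alpha_{\tau+1}}{\pi\gamma}-\sum_{t\le\tau}(o_t+\rho_t)+\sum_{t=\tau+1}^T\big[(\varphi_t-\alpha+\zeta)+\eta_t\big]\\
&\le\frac{\alpha/\gamma+1+2\mathrm{Reg}_T+4E_+}{\pi}+S_T+D_T(\zeta)+\Xi_T .
\end{aligned}\tag{12}
$$
Taking expectations in (11) and (12) proves (4), by $\mathbb EM_T=0$, $\mathbb EE_\pm\le1$ and Lemma A.1.

*High probability.* Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2v\Lambda}+2b\Lambda/3$ with probability at most $e^{-\Lambda}$. By (10), Lemma 5.2 and Lemma A.1, outside an event of probability $(2+2+4)e^{-\Lambda}=\delta$,
$$
|M_T|\le\sqrt{\frac{2T\Lambda}{\pi}}+\frac{2\Lambda}{3\pi},\qquad E_\pm\le\Lambda,\qquad\Xi_T\le\frac{3\Lambda}{2\pi\zeta}.
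$$
Since $\Lambda\ge2$ and $\zeta\le1/2$, we have $1+4\Lambda+2\Lambda/3+3\Lambda/(2\zeta)\le5\Lambda/\zeta$. This proves (5). $\blacksquare$

#### A.1.5 Proof of Corollary 5.4

(a) For $T\ge4$, apply (5) with $\zeta=T^{-1/2}$ and $\delta=T^{-2}$. The bound $D_T(\zeta)\le D_T(0)+\zeta T$ and the Borel–Cantelli lemma give sufficiency.

For the converse, $V_t\le\ell_t$ implies $\varphi_t-\alpha\le(\ell_t-\alpha)+(\varphi_t-V_t)$. The partial sums of the first term are $o(T)$ by hypothesis. Those of the second are $o(T)$ by the strong law for bounded martingale differences. Hence the largest suffix sum is $o(T)$.

(b) The proof of Theorem 5.3 uses the cap only through (1) and its $\mathcal F_t$-measurability, and both persist. We have $D_T(\alpha/2)\le\sum_{t\le T}\varphi_t$ and $V_t\le p_tV_t/\pi+(1-p_t/\pi)_+$. Therefore
$$
\mathbb ED_T(\alpha/2)\le\mathbb EJ_{T+1}/\pi+\mathbb ES_T .
$$
If $J_{T+1}=j\ge1$, some target score up to round $T$ exceeds $2^{j-1}$, which gives the claim. $\blacksquare$

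### A.2 Proof of Proposition 5.5

(a) Put $w=e^{-2q/3}$ and $k=2z/3\in[0,1]$. Then
$$
e^{-2L(q,z)/3}=(3/2)^k\,w^{1-k}(-w\log w)^k .
$$
This is a multiple of a weighted geometric mean of nonnegative concave functions of $w$, so it is concave in $w$. Jensen's inequality gives
$$
e^{-2L(\hat p_t^\sigma,Z_t^\sigma)/3}\ge\int e^{-2L(f_t^\theta,Z_t^\sigma)/3}\,\nu_t^\sigma(d\theta).
$$
Multiplying over rounds and restricting the resulting integral to $A$ yields
$$
\sum_{s\le t}L(\hat p_s^\sigma,Z_s^\sigma)\le\tfrac32\log\frac1{\nu(A)}+\sup_{\theta\in A}\sum_{s\le t}L(f_s^\theta,Z_s^\sigma).
$$
Finally, $|L(f,z)-L(f',z)|\le\frac52|\log(f/f')|$ for $f,f'\in(0,1]$ and $z\in[0,3/2]$.

(b) We use the following result of Rakhlin and Sridharan (2014; the proof of their Theorem 1 and their relaxation forecaster). Consider a $[-1,1]$-valued class, a horizon $n$ and labels in $[-B,B]$. There is a deterministic predictor whose square-loss regret on every sequence is at most
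$$
C_B\inf_{0<\rho<u\le1}\Big\{H(u)+\rho n+\sqrt n\int_\rho^u\sqrt{H(r)}\,dr\Big\}. \tag{13}
$$
Here $H(u)$ is the sequential $\ell_2$ entropy. It is at most the sup-norm entropy, and at most $\mathrm{fat}_u\log(2en/u)$. The predictor is continuous in past labels, and also in the contexts when the class is equicontinuous, so it is measurable in both of our cases.

Apply this result to $\{e^{-f}:f\in\mathcal P\}$, whose entropy is at most that of $\mathcal P$. On $I=[e^{-1},e^{-\pi}]$, let $h_z(w)=L(-\log w,z)$. With $q=-\log w$,
$$
|h_z'(w)|=\frac{|z/q-1|}{w}\le\frac5\pi,\qquad h_z''(w)=\frac1{w^2}+\frac{z(1-q)}{(wq)^2}\ge1 .
$$
Project the predictor's output $\tilde w$ onto $I$, obtaining $w$, and forecast $-\log w$. When the label $z$ arrives, put $g=h_z'(w)$, but replace $g$ by $0$ if $g(\tilde w-w)<0$. This treatment of the constraint is in the spirit of Cutkosky and Orabona (2018). Give the predictor the label $y=w-g$, which satisfies $|y|\le6/\pi$.

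When $g$ is replaced, $h_z'(w)(w-w^*)\le0$ for all $w^*\in I$. In either case, therefore,
$$
\begin{aligned}
h_z(w)-h_z(w^*)&\le g(w-w^*)-\tfrac12(w-w^*)^2\\
&=\tfrac12\big[(w-y)^2-(w^*-y)^2\big]\le\tfrac12\big[(\tilde w-y)^2-(w^*-y)^2\big].
\end{aligned}
$$
So the Poisson regret is at most half of (13). The same holds at intermediate rounds, because the sequence can be padded with labels on which the comparator has zero loss.

If all dimensions are finite, letting $\rho\uparrow u$ for arbitrarily small $u$ shows that (13) is $o(n)$. For $\mathcal P_\beta$ we have $H(u)=O(u^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1959). Take $u=n^{-\beta/(2\beta+d)}$ and $\rho\downarrow0$ if $\beta>d/2$. Take $u=1$ and $\rho=n^{-\beta/d}/2$ if $\beta<d/2$. Restarting at powers of two removes the need to know the horizon. $\blacksquare$

### A.3 Lower bounds

Throughout, $a=\alpha/4$. A binary panel with $\varphi_t\le2a$ is $\zeta$-feasible.

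**Lemma A.2.** *Let $P_0,P_1$ be binary panel laws under which the observations have the same distribution. Suppose a peer-bounded procedure has $T|\mathbb E_j\mathrm{Err}_T|\le B$ for $j=0,1$. Suppose also that, for some $\kappa\in(0,1]$ and events $A_t\in\mathcal F_t$, for all $t\le T$,*
$$
P_0(V_t=1\mid\mathcal F_t)=a,\qquad P_1(V_t=1\mid\mathcal F_t)\ge a+\kappa\mathbf 1_{A_t},\qquad P_0(A_t^c)\le\tfrac{1-\alpha}2 .
$$
*Then $B\ge\kappa(1-\alpha)T/6$.*

*Proof.* The pair $(c_t,\mathbf 1_{A_t})$ has the same law under both. By (8), $\sum_t\mathbb Ec_t\ge(1-\alpha)T-B$. Again by (8),
$$
2B\ge\sum_t(\mathbb E_1\ell_t-\mathbb E_0\ell_t)\ge\kappa\sum_t\mathbb E[c_t\mathbf 1_{A_t}]\ge\kappa\big((1-\alpha)T/2-B\big).\qquad\blacksquare
$$

#### A.3.1 Proof of Theorem 5.7

*The term $\log K/\pi$.* Let $n=\lfloor\log_2K\rfloor$. For $\theta\in\{0,1\}^n$, set $f_\theta(j)=\pi(1+\theta_j)$ for $j\le n$, and $f_\theta(n+1)=\pi$.

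The context starts at $1$. Until it reaches $n+1$, it increases by one after each reveal, and also after $\lceil1/(4\pi)\rceil$ unrevealed rounds at its current value. Let $A_t=\{x_t\le n\}$. On $A_t$, let $k<1/(4\pi)$ be the number of earlier rounds spent at $x_t$, and put
$$
w=\frac{(1-2\pi)^k}{(1-2\pi)^k+(1-\pi)^k}\in[1/3,1/2].
$$

Draw $\theta$ uniformly. Given $\theta$ and the past, draw $R_t\sim\mathrm{Ber}(f_\theta(x_t))$ and $V_t$ independently. Under $P_0$, $V_t$ has mean $a$. Under $P_1$, its mean is $a$ off $A_t$. On $A_t$, its mean is $a(1+2w)$ if $\theta_{x_t}=0$, and $aw$ if $\theta_{x_t}=1$. Both laws are mixtures of members of $\mathfrak M(\mathcal P,\zeta)$.

The likelihood of the observations factorizes over the coordinates of $\theta$. So on $A_t$, under either law, $\theta_{x_t}=1$ has probability $w$ given $\mathcal F_t$, and $R_t=1$ has probability $\pi(1+w)$. Moreover,
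$$
P_1(R_t=V_t=1\mid\mathcal F_t)=(1-w)\pi a(1+2w)+2\pi aw^2=a\pi(1+w),
$$
which is also its value under $P_0$. The observations therefore have the same law. However, on $A_t$,
$$
P_1(V_t=1\mid\mathcal F_t)=a+aw(1-w)\ge a+\alpha/18 .
$$
The expected number of context changes before round $t$ is at most $6\pi(t-1)$. By Markov's inequality, $P_0(A_t^c)\le(1-\alpha)/2$ for all $t\le T:=1+\lfloor(1-\alpha)n/(12\pi)\rfloor$. Lemma A.2 gives
$$
B_T\ge\frac{\alpha(1-\alpha)^2\,n}{1296\,\pi}. \tag{14}
$$

*The term $1/(\pi\zeta)$.* Let $b=\min\{\alpha/2,1-\alpha\}$ and $M=100/(1-\alpha)^2$. If $(2M+1)\zeta>b$, then $1/\zeta$ is bounded in terms of $\alpha$, and (14) suffices. Otherwise put
$$
\Delta=M\zeta,\qquad m=\lfloor b^2/\Delta^2\rfloor\ge b^2/(2\Delta^2),\qquad T=\lceil m/(2\pi)\rceil .
$$
Keep the context at $n+1$, so that the $R_t$ are i.i.d. $\mathrm{Ber}(\pi)$. Now let $A_t$ be the event that fewer than $m$ reveals precede round $t$. It has probability at least $1/2$ for $t\le T$. For $j=0,1,2$, let $V_t$ under $P_j$ be conditionally independent of $R_t$, with mean $\varphi_t=\alpha-\zeta-j\Delta\mathbf 1_{A_t}$. By (8),
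$$
T\,\mathbb E_j\mathrm{Err}_T=-\zeta T-j\Delta\sum_{t\le T}\mathbb P(A_t)+\mathbb E_j\sum_{t\le T}(1-c_t)(1-\varphi_t).
$$
Suppose $B_T\le\zeta T$, and let $U=\sum_{t\le T}(1-c_t)$. Then
$$
\mathbb E_0U\le\frac{2\zeta T}{1-\alpha},\qquad\mathbb E_1U\ge\frac{M\zeta T}2,\qquad\mathbb E_2U\le\frac{2(1+M)\zeta T}{1-\alpha}.
$$

The three likelihoods of the observations differ in at most $m$ factors. For each such factor, its three values are at least $b$ and form an arithmetic progression with difference $\pm\Delta$. Hence the probability mass functions satisfy
$$
P_1^2\le(1+\Delta^2/b^2)^mP_0P_2\le e\,P_0P_2 .
$$
Cauchy–Schwarz gives $(\mathbb E_1U)^2\le e\,\mathbb E_0U\,\mathbb E_2U$. This implies $M^2\le16e(1+M)/(1-\alpha)^2$, which is false for our $M$. Thus $B_T>\zeta T\ge b^2/(4M^2\pi\zeta)$. Averaging this bound with (14) proves the theorem. $\blacksquare$

#### A.3.2 A lower bound from trees

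An *$(s,\varepsilon,\iota)$-tree* of depth $T$ for $\mathcal P$ assigns to each node $v$ a context $x_v$ and numbers $r_v^-\le s-\varepsilon$ and $r_v^+\ge s+\varepsilon$ in $[0,1]$. For each path $\theta$, there must be an $f_\theta\in\mathcal P$ with
$$
\big|f_\theta(x_{\theta_{<t}})-r^{\theta_t}_{\theta_{<t}}\big|\le\iota\quad\text{for all }t\le T.
$$

**Lemma A.3.** *If $\mathcal P$ has such a tree and contains the constant $s$, then every peer-bounded procedure satisfies $B_T+\iota T^2\ge\alpha(1-\alpha)\varepsilon T/48$.*

*Proof.* At round $t$, use the context at node $v=\theta_{<t}$. Put
$$
w=\frac{r_v^+-s}{r_v^+-r_v^-},\qquad\omega=\frac{w\,r_v^-}{s}\in[0,1].
$$
Under $P_1$, draw $\theta_t=-1$ with probability $w$, and $\theta_t=+1$ otherwise. Then independently draw
$$
R_t\sim\mathrm{Ber}(r_v^{\theta_t}),\qquad V_t\sim\mathrm{Ber}\big(a(1+\mathbf 1\{\theta_t=-1\}-\omega)\big).
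$$
Given the past, $R_t=1$ has probability $s$. Given also $R_t=1$, the event $\theta_t=-1$ has probability $\omega$, so $V_t=1$ has probability $a$. Given only the past, $V_t=1$ has probability
$$
a+a(w-\omega)=a+a\,\frac{(r_v^+-s)(s-r_v^-)}{s(r_v^+-r_v^-)}\ge a+\frac{a\varepsilon}2 .
$$
The whole path $\theta$ can be drawn in advance. Replacing each $r_v^{\theta_t}$ by $f_\theta(x_v)$ then gives a mixture of members of $\mathfrak M(\mathcal P,\zeta)$ within total variation $\iota T$ of $P_1$. Hence $T|\mathbb E_1\mathrm{Err}_T|\le B_T+\iota T^2$.

Under $P_0$, draw $R_t\sim\mathrm{Ber}(s)$ and $V_t\sim\mathrm{Ber}(a)$ independently of each other and of the past. Then draw $\theta_t$ from its $P_1$-conditional law given $(\theta_{<t},R_t,R_tV_t)$. This is an MCAR law in $\mathfrak M(\mathcal P,\zeta)$. The process $(\theta_t,R_t,R_tV_t)$ has the same transitions under both laws, so the observations have the same distribution. Apply Lemma A.2 with $A_t$ the sure event and $\kappa=\alpha\varepsilon/8$. $\blacksquare$

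#### A.3.3 Proof of Theorem 5.8

Sufficiency follows from Proposition 5.5(b) and (4).

Suppose $\mathrm{fat}_{4\varepsilon}(\mathcal P)=\infty$. By Lemma A.3, it suffices to find $s\in[\pi,1]$ and $(s,\varepsilon,\iota)$-trees of every depth for every $\iota>0$. The first two steps are standard Ramsey and Sauer arguments for trees (cf. Alon et al., 2019; Ben-David et al., 2009).

*Step 1: a constant witness.* A subtree of depth $h$ consists of a node together with a subtree of depth $h-1$ in each of its two branches. Color the nodes of a tree with finitely many colors $j$. If its depth exceeds $\sum_jh_j$, then some color $j$ has a monochromatic subtree of depth $h_j+1$.

To prove this, induct on $\sum_jh_j$, and let the root have color $j$. If $h_j=0$, the root suffices. Otherwise apply the claim to both branches with $h_j$ lowered by one. Either a different color succeeds, or both branches contain subtrees of color $j$ and depth $h_j$, which we join at the root.

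Now round the values $s_v$ in arbitrarily deep shattered trees to a finite $\varepsilon$-net of $[\pi,1]$, and use the rounded values as colors. Some fixed $s$ is then a constant witness, with margin $\varepsilon$ on each side, for trees of every depth. For nonempty $\mathcal Q\subseteq\mathcal P$, let $\dim\mathcal Q$ be the supremum of the depths that $\mathcal Q$ shatters in this sense.

*Step 2: finite partitions.* Let $\Phi(n,h)=\sum_{i<h}\binom ni$. In a shattered tree of depth $n$, attach a realizing function to each leaf. The functions at any set of more than $\Phi(n,h)$ leaves have dimension at least $h$.

This is immediate if $h=0$ or $n=0$. Otherwise, $\Phi(n,h)=\Phi(n-1,h)+\Phi(n-1,h-1)$. So either one branch has more than $\Phi(n-1,h)$ of the leaves, or both have more than $\Phi(n-1,h-1)$. Induction on $n$ settles both cases, the second by joining at the root.

Consequently, if $\dim\mathcal Q\ge n$ and $2^n>m\Phi(n,h)$, every partition of $\mathcal Q$ into $m$ parts has a part of dimension at least $h$.

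*Step 3: nearly constant values.* Fix $\iota>0$. We show by induction on $T$ that there is a finite $n_T$ such that every $\mathcal Q$ with $\dim\mathcal Q\ge n_T$ has an $(s,\varepsilon,\iota)$-tree of depth $T$. Take $n_0=0$.

For the inductive step, let $m=\lceil1/\iota\rceil$, choose $n$ with $2^n>m\Phi(n,n_{T-1})$, and set $n_T=n+1$. Let $x$ be the root of a shattered tree of depth $n+1$. Both classes $\{f\in\mathcal Q:\pm(f(x)-s)\ge\varepsilon\}$ have dimension at least $n$. Partition each according to which of $m$ intervals of length $1/m$ contains $f(x)$. By Step 2, each has a part of dimension at least $n_{T-1}$. Let $r^\pm$ be the value at $x$ of a member of that part, and attach the trees given by the inductive hypothesis. $\blacksquare$

#### A.3.4 Proof of Theorem 5.9

The upper bounds follow from Proposition 5.5(b), (11), (12), Lemma A.1 and $\mathbb E|M_T|\le\sqrt{T/\pi}$.

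*The bound $T^{-\beta/d}$.* Divide $[0,1]^d$ into cubes of side $h=1/\lceil T^{1/d}\rceil$, and let $z_1,\dots,z_T$ be distinct centers. Let $\chi$ be a smooth function, compactly supported in $(-1/2,1/2)^d$, with $\chi(0)=1$. Put $s=(1+\pi)/2$. For a small constant $c>0$ independent of $T$, the functions
$$
f_\theta(x)=s+ch^\beta\sum_{t\le T}\theta_t\,\chi\Big(\frac{x-z_t}h\Big),\qquad\theta\in\{\pm1\}^T,
$$
lie in $\mathcal P_\beta$. Placing $z_t$ at every node of level $t$ gives an $(s,ch^\beta,0)$-tree. By Lemma A.3, $\sup|\mathbb E\,\mathrm{Err}_T|\gtrsim T^{-\beta/d}$.

*The bound $T^{-1/2}$.* Let all $R_t\sim\mathrm{Ber}(\pi)$ and $V_t\sim\mathrm{Ber}(a)$ be independent, and put $\mathcal E=T\,\mathbb E|\mathrm{Err}_T|$. Given the observations and the seed, $\sum_t\ell_t$ is a constant plus a $\mathrm{Bin}(n,a)$ variable, where $n=\sum_{t\le T}c_t(1-R_t)$.

For every real $x$, we have $\mathbb E|\mathrm{Bin}(n,a)-x|\ge c_a\sqrt n$. This follows by applying $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$ to the difference of two independent copies. Since $\sqrt n\ge n/\sqrt T$ and $\sum_t\mathbb Ec_t\ge(1-\alpha)T-\mathcal E$,
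$$
\mathcal E\ge c_a(1-\pi)\,\frac{(1-\alpha)T-\mathcal E}{\sqrt T}.
$$
Hence $\mathcal E\gtrsim\sqrt T$. $\blacksquare$
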